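# Detecting an Unknown Change with Exactly Minimax Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lorden's quickest change detection problem on a finite alphabet when the post-change distribution is only known to lie in a given set. Sargun and Koksal gave a test that is optimal up to a multiplicative constant. A cumulative sum (CUSUM) test is known to be optimal to first order for convex sets, and exactly optimal under a stochastic ordering that smooth sets usually violate. We show that curvature can replace the ordering. If the set is curved near the information projection of the pre-change distribution, then for every sufficiently large average run length a single CUSUM test with a suitable tie-breaking rule is exactly minimax. In the worst case, nothing is lost by not knowing the post-change distribution. The result covers relative entropy, chi-square and Hellinger balls, as well as nonconvex parametric families. We also prove that the exponent in the curvature condition is the best possible.

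## I. Introduction

A detector usually knows much more about normal operation than about the fault it is waiting for. It is then natural to specify a set of post-change distributions and to minimize the worst average detection delay (WADD) over that set, subject to an average run length (ARL) of at least $\gamma$. Sargun and Koksal [1] studied this problem on a finite alphabet. Their main result is that their information projection test (IPT) is asymptotically optimal up to a multiplicative constant. They note that the optimal solution is unknown.

For a known post-change distribution, Page's CUSUM test [2] was shown to be asymptotically optimal by Lorden [3] and exactly optimal by Moustakides [4]. Two extensions to sets are closest to this paper. Unnikrishnan, Veeravalli and Meyn [5], following Huber [6], proved that a CUSUM test is exactly minimax under joint stochastic boundedness. Molloy and Ford [7] proved that, for convex sets, the CUSUM test tuned to the information projection is minimax up to a factor $1+o(1)$. Later results for Wasserstein balls [8] and general composite models [9] are also of first order. Exact solutions without ordering are known in other settings, such as restricted ranges of the ARL [10] and sequential testing against a state-dependent adversary [11].

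Our contributions are the following.

- We prove that a single CUSUM test is **exactly minimax for every curved set and every large $\gamma$** (Theorem 7). There is neither a multiplicative nor an additive loss. No ordering, convexity or nonlattice assumption is needed.
- We show that the least favorable distribution is unique, and that the minimax delay equals the optimal delay of a detector that knows it.
- We show that the result fails if quadratic curvature is weakened to any higher power (Theorem 8). It can also fail for half-spaces, which [1] allows, so some restriction on the set is unavoidable.

## II. Model and Problem Statement

Let $\mathcal A$ be an alphabet of $m$ letters. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^{\mathcal A}$, and $\mathcal H$ for the vectors whose entries sum to zero. Gradients are taken in $\mathcal H$. Relative entropy is denoted by $I(f\|f')$.

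The observations $X_k$ are independent. They have a known, strictly positive probability mass function (p.m.f.) $f_0$ before the change point $t_1$, and an unknown p.m.f. $f\in\mathcal P_1$ from $t_1$ on. We assume that $\mathcal P_1$ is closed, that each letter has positive probability under some member, and that the convex hull $\mathcal Q$ of $\mathcal P_1$ does not contain $f_0$. The last condition is implied by the model of [1].

Put $\ell_g=\log(g/f_0)$. Let $f^*$ be the information projection, which minimizes $I(\cdot\|f_0)$ on $\mathcal Q$, and put $\ell^*=\ell_{f^*}$ and $I^*=I(f^*\|f_0)>0$. By [12], $f^*$ is strictly positive and
$$\langle f,\ell^*\rangle\ge\langle f^*,\ell^*\rangle=I^*,\qquad f\in\mathcal Q.\tag{1}$$

On a finite alphabet the ARL of a CUSUM test jumps with the threshold, so we allow randomization. Let $U_k$ be independent and uniform on $[-1,1]$, independent of the data. A *rule* is a stopping time $T\ge1$ of $\mathcal F_k=\sigma(X_1,U_1,\dots,X_k,U_k)$. Its WADD is
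$$J_f(T)=\sup_{t_1}\operatorname{ess\,sup}E_{f,t_1}\big((T-t_1+1)^+\mid\mathcal F_{t_1-1}\big).$$
We write $E_f$ for $E_{f,1}$, and $E_\infty$ when there is no change. The optimal delays with and without knowledge of $f$ are
$$W(f)=\inf_{E_\infty T\ge\gamma}J_f(T),\qquad V=\inf_{E_\infty T\ge\gamma}\ \sup_{f\in\mathcal P_1}J_f(T).$$
Both depend on $\gamma$, and clearly $V\ge\sup_{\mathcal P_1}W$.

We call $\mathcal P_1$ **curved** if there is $\kappa>0$ such that, for every $w$ with $\|w-\ell^*\|\le\kappa$, some $g_w\in\mathcal P_1$ satisfies
$$\langle f-g_w,w\rangle\ge\kappa\|f-g_w\|^2,\qquad f\in\mathcal P_1.\tag{2}$$
This is a form of the uniform quadratic growth condition in optimization [13]. By convexity of the squared norm, (2) extends to $f\in\mathcal Q$. Thus $g_w$ is the only minimizer of $\langle\cdot,w\rangle$ on $\mathcal Q$, and $g_{\ell^*}=f^*$.

## III. Motivation

By Wald's identity, a CUSUM test with scores $\ell_g$ and threshold $h$ has delay $(h+C(f))/\langle f,\ell_g\rangle$ under $f$. The bounded term $C(f)$ accounts for overshoot and reflection. First-order theory discards it, but an exact result has to compare it with the drift near the least favorable point.

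At distance $\|z\|/\sqrt h$ from that point, curvature shortens the delay by a multiple of $\|z\|^2$. It is therefore enough to show that $C$ is asymptotically constant on this scale. Renewal theory gives this when the values of $\ell^*$ do not lie on a lattice. On a lattice, $C$ can change by a whole lattice step. We rule that out using the first-order condition at a least favorable distribution.

## IV. Least Favorable CUSUM Test

Order $\mathbb R^d$ lexicographically. A **CUSUM test tuned to $g$** has scores $y(a,u)=y_a+ub\in\mathbb R^d$ with first coordinate $\ell_g(a)$, and a threshold $H\in\mathbb R^d$ with first coordinate $h>0$. It runs as follows.

1. Set $\mathbf S_0=0$.
2. At time $k$, set $\mathbf S_k=\max\{0,\mathbf S_{k-1}+y(X_k,U_k)\}$.
3. Stop if $\mathbf S_k\ge H$. Otherwise repeat Step 2.

The first coordinate is Page's statistic. The test stops when it exceeds $h$ and continues when it is below $h$, so the other coordinates only break ties. The test stops as soon as some segment of the data has total score at least $H$. Earlier data can therefore only hasten the alarm, and $J_f(T)=E_fT$.

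To choose the parameters we use a *dithered* problem, in which $U_k$ also changes at $t_1$. Its new law $\pi_\varepsilon$ has density $e^{\varepsilon u-\psi(\varepsilon)}$ with respect to the uniform law, where $\psi(\varepsilon)=\log(\sinh\varepsilon/\varepsilon)=O(\varepsilon^2)$. Let $J_f^\varepsilon$, $W^\varepsilon$ and $E_f^\varepsilon$ refer to this problem. Its CUSUM test is scalar:
$$Y_k=\ell_g(X_k)+\varepsilon U_k-\psi(\varepsilon),\qquad Z_k=\sum_{i\le k}Y_i,\qquad S_k=Z_k-\min_{0\le i\le k}Z_i,$$
$$T(g,\varepsilon,h)=\inf\{k:S_k\ge h\}.$$
We take $g$ to maximize $W^\varepsilon$ on $\mathcal Q$, choose $h$ to give ARL $\gamma$, and let $\varepsilon\to0$. The limit supplies the tie-breaking coordinates, as in the lexicographic method for degenerate linear programs [14].

## V. Performance Guarantees

Proofs are in Appendix B. The constants $c,K>0$ depend only on $f_0$ and $\mathcal P_1$, and may change from line to line.

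### A. Delay Estimates

The first lemma compares different post-change laws. For a law $\nu$ of $(X_k,U_k)$, define $J_\nu$ in the same way as $J_f$.

**Lemma 1.** *Let $\nu,\nu'$ be absolutely continuous with respect to the pre-change law, and let $\Delta=\sup_B|\nu(B)-\nu'(B)|$. Every rule satisfies $|1/J_\nu(T)-1/J_{\nu'}(T)|\le\Delta$.*

In particular, $1/W^\varepsilon(f)$ is Lipschitz in $(f,\varepsilon)$, and $W^\varepsilon$ attains its maximum on $\mathcal Q$.

Fix a closed ball $\mathcal N$ of strictly positive p.m.f.s centered at $f^*$, and let $\mathcal N'$ be the concentric ball of half the radius. Put
$$\mu(f)=E_f^\varepsilon Y_1=\langle f,\ell_g\rangle+I(\pi_\varepsilon\|\pi_0).$$
By (1), we can take $\mathcal N$ and $\varepsilon_0$ so small that the following hold for $g\in\mathcal N$ and $0\le\varepsilon\le\varepsilon_0$:

- $|Y_k|\le K$;
- $\mu(f)\ge I^*/2$ on $\mathcal Q\cup\mathcal N$;
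- some fixed letter $a_+$ always gives $Y_k\ge c$.

For $T=T(g,\varepsilon,h)$ with such parameters, define
$$F(f)=J_f^\varepsilon(T)=E_f^\varepsilon T,\qquad C(f)=E_f^\varepsilon(Z_T-h).$$

**Lemma 2.**

*(a) On $\mathcal Q\cup\mathcal N$, we have $\mu F=h+C$, $|C|\le K$ and $F\ge h/K$.*

*(b) For each $R$ there are $h_R,K_R$ with the following property. If $h\ge h_R$ and $p\in\mathcal N'$, then $z\mapsto C(p+z/\sqrt h)$ extends holomorphically to $\{z\in\mathcal H+i\mathcal H:\|z\|<R\}$, with modulus at most $K_R$.*

*(c) If $\varepsilon>0$, then $E_\infty T$ and $F(f)$, for $f\in\mathcal N$, are continuous in $(g,h)$. For $\gamma\ge K$ some $h$ gives $E_\infty T=\gamma$, and every such $h$ lies in $[c\log\gamma,K\gamma]$.*

We next describe $C$ on the scale $h^{-1/2}$. Call $\ell^*$ *arithmetic* if its values lie in $\lambda\mathbb Z$ for some $\lambda>0$, and take the largest such $\lambda$. Let $\Phi$ be the standard normal distribution function.

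**Lemma 3.** *Let $g_n=f^*+\delta_nu_n$ with $\delta_n\ge0$ and unit vectors $u_n\in\mathcal H$. Suppose that $\varepsilon_n>0$, $h_n\to\infty$ and $(\delta_n+\varepsilon_n)\sqrt{h_n}\to0$. For the test $T(g_n,\varepsilon_n,h_n)$, put*
$$\varphi_n(z)=C(g_n+z/\sqrt{h_n})-C(g_n).$$
*Along a subsequence, $u_n\to u$ and $\varphi_n\to\varphi$ with all derivatives, uniformly on bounded sets. If $\ell^*$ is not arithmetic, then $\varphi=0$. Otherwise*
$$\varphi(z)=\lambda\Phi\big(\alpha-\beta\langle z,u/f^*\rangle\big)-\lambda\Phi(\alpha),\tag{3}$$
*where $\alpha\in[-\infty,\infty]$ and $\beta\ge0$. If $\beta>0$, then $\delta_n>0$ for large $n$.*

### B. Exact Optimality

In this subsection $\mathcal P_1$ is curved. In Lemmas 4 and 5 and Theorem 6, we take $0<\varepsilon\le1/\gamma$, any maximizer $g$ of $W^\varepsilon$ on $\mathcal Q$, and $T=T(g,\varepsilon,h)$ with ARL $\gamma$. The next lemma shows that this test exists for large $\gamma$ and that Lemma 3 applies to it.

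**Lemma 4.** *As $\gamma\to\infty$, we have $g\to f^*$ and $h\|g-f^*\|^2\to0$, uniformly over these choices.*

An envelope argument in the style of Danskin [15] then gives a first-order condition.

**Lemma 5.** *For large $\gamma$, $\langle f-g,\nabla F(g)\rangle\le0$ for every $f\in\mathcal Q$.*

Curvature turns this condition into a global inequality. It is essential that the constants do not depend on $\varepsilon$.

**Theorem 6.** *There are $\gamma_0,c_0>0$ such that, for $\gamma\ge\gamma_0$, we have $g\in\mathcal P_1$ and*
$$J_f^\varepsilon(T)\le\big(1-c_0\|f-g\|^2\big)W^\varepsilon(g),\qquad f\in\mathcal Q.$$

Removing the dither gives the main result.

**Theorem 7.** *Let $\mathcal P_1$ be curved and let $\gamma\ge\gamma_0$. Then $W$ has a unique maximizer $g_\gamma$ on $\mathcal Q$, and $g_\gamma\in\mathcal P_1$. There is a CUSUM test $T_\gamma$ tuned to $g_\gamma$, with $d\le m+2$ and $E_\infty T_\gamma=\gamma$, such that*
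$$J_f(T_\gamma)\le\big(1-c_0\|f-g_\gamma\|^2\big)W(g_\gamma),\qquad f\in\mathcal Q.\tag{4}$$
*Consequently,*
$$\boxed{\ \sup_{f\in\mathcal P_1}J_f(T_\gamma)=V=\max_{f\in\mathcal P_1}W(f).\ }$$
*Moreover, $\|g_\gamma-f^*\|=o\big((\log\gamma)^{-1/2}\big)$.*

We illustrate the hypothesis with three special cases. The last one shows that it is sharp.

#### 1) Special Case: Divergence Balls

Let $\mathcal P_1=\{D\le r\}$, where $D$ is convex and has a continuous, positive definite Hessian near $f^*$. Examples are balls around a strictly positive p.m.f. in relative entropy (in either order), chi-square divergence or squared Hellinger distance. Any radius that excludes $f_0$ is allowed. These sets are curved.

Indeed, for $f,g\in\mathcal P_1$ near $f^*$, the value of $D$ at their midpoint is at most $r-c\|f-g\|^2$. Since $D$ is locally Lipschitz, $\mathcal P_1$ contains a ball of radius $c\|f-g\|^2$ around that midpoint. For $w$ near the nonconstant vector $\ell^*$, the projection of $w$ on $\mathcal H$ is bounded away from zero. So if $g$ minimizes $\langle\cdot,w\rangle$, then
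$$\langle f-g,w\rangle\ge c\|f-g\|^2.$$
Taking $w=\ell^*$ shows that $f^*$ is the only minimizer for that vector, so minimizers tend to $f^*$ as $w\to\ell^*$. For general $f\in\mathcal P_1$, apply the inequality to $g+t(f-g)$ with a small fixed $t$.

#### 2) Special Case: Parametric Families

Let $\mathcal P_1=\{f_\theta\}$ be a $C^2$ family with a compact parameter set. Suppose $\langle f_\theta,\ell^*\rangle$ has a unique minimizer, which is interior and has a positive definite Hessian. For $w$ near $\ell^*$, the function $\langle f_\theta,w\rangle$ is uniformly strongly convex on a fixed ball around this point. Outside that ball it exceeds its minimum by a fixed amount. Since $f_\theta$ is Lipschitz in $\theta$, condition (2) follows. Such a set need not be convex.

#### 3) Special Case: Change in Mean and Other Flat Sets

**Theorem 8.** *Let $\mathcal A=\{-1,0,1\}$, $f_0=(5/8,1/4,1/8)$, $2<p\le\infty$ and*
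$$\mathcal P_1=\big\{f:f(1)-f(-1)\ge\tfrac12+|f(0)-\tfrac14|^p\big\},$$
*where the last term is zero for $p=\infty$. For finite $p$, condition (2) holds with exponent $p$ in place of $2$. For every $p$, there is a sequence $\gamma\to\infty$ along which the following holds. If $g$ maximizes $W$ on $\mathcal P_1$ and $T$ is any CUSUM test tuned to $g$ with $E_\infty T\ge\gamma$, then*
$$\sup_{f\in\mathcal P_1}J_f(T)\ge W(g)+2-o(1).$$

## VI. Comparison to Other Detection Schemes

| Test | Assumption on the set | Worst delay |
|---|---|---|
| IPT [1] | separated from $f_0$ by a convex set | $O(V)$ |
| CUSUM tuned to $f^*$ [7] | convex | $(1+o(1))V$ |
| Robust CUSUM [5] | jointly stochastically bounded | $V$ |
| Theorem 7 | curved | $V$, for all $\gamma\ge\gamma_0$ |

The condition in [5] asks for a $g$ under which $\ell_g(X)$ is stochastically smallest. Taking means forces $g=f^*$. Every nonconstant indicator $1\{\ell^*\ge t\}$ must then be an inward normal of $\mathcal Q$ at $f^*$. At a smooth boundary point the normal is unique up to scaling and adding a constant, so $\ell^*$ can take only two values. Thus [5] applies to none of the divergence balls above, of positive radius, for which $\ell^*$ takes three or more values.

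## VII. Complexity

The exact test stores at most $m+2$ running sums and uses $O(m)$ operations per sample, independently of $\gamma$. The scalar test $T$ of Theorem 6 uses $O(1)$ operations. Two applications of Lemma 1 give
$$\Big|\frac1{\sup_fJ_f(T)}-\frac1V\Big|\le K\varepsilon,$$
so at a fixed $\gamma\ge\gamma_0$ it comes arbitrarily close to the optimum. We do not bound the offline cost of finding the parameters.

## VIII. Conclusion

For curved post-change sets and large ARL, Lorden's minimax problem has an exact saddle point, consisting of one distribution and one CUSUM test. The quadratic exponent cannot be relaxed. Our proof uses compactness and does not give a numerical value for $\gamma_0$. Finding one, and allowing an uncertain pre-change distribution, are natural next steps.

## Appendix A. Standard Results

Besides Wald's identity, the inequalities of Hoeffding and Kolmogorov, and the central limit theorem, we use the following.

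**Theorem (Lorden [3], Moustakides [4]).** Page's test with log-likelihood ratio scores and threshold $h>0$ has ARL at least $e^h$. If the two laws are equivalent and the likelihood ratio has no atoms, the test minimizes the WADD among all stopping times whose ARL is at least its own.

The second statement applies to $T(g,\varepsilon,h)$ when $g$ is strictly positive and $\varepsilon>0$.

**Theorem (Renewal theory [16, Chs. XI–XII]).** Consider a random walk with bounded steps and mean step $\mu>0$. Let $R(y)$ be its overshoot on first entering $[y,\infty)$. In the nonarithmetic case, $ER(y)$ converges as $y\to\infty$, and the expected number of visits to $[y-\eta,y+\eta]$ tends to $2\eta/\mu$. In the arithmetic case with span $\lambda$, $ER(y)$ converges along $\lambda\mathbb Z$.

**Theorem (Vitali).** Uniformly bounded holomorphic functions on a complex ball with real center, if they converge at its real points, converge locally uniformly together with all derivatives.

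## Appendix B. Proofs of Theorems

### A. Proof of Lemma 1

Put $J=J_\nu(T)$. By symmetry, it suffices to prove $1/J_{\nu'}(T)\ge1/J-\Delta$ when $J<\infty$ and $J\Delta<1$.

Let $d_k=E_{\nu,k+1}((T-k)^+\mid\mathcal F_k)$, which lies in $[0,J]$. Integrating over the next observation gives $d_k=1\{T>k\}+\int d_{k+1}\,d\nu$. Since $d_{k+1}=0$ on $\{T\le k\}$,
$$\int d_{k+1}\,d\nu'\le d_k-(1-J\Delta)1\{T>k\}.$$
By absolute continuity, this holds almost surely under $P_{\nu',t_1}$. Take conditional expectations given $\mathcal F_{t_1-1}$ and sum over $k\ge t_1-1$. The result is $(1-J\Delta)J_{\nu'}(T)\le J$. ∎

### B. Proof of Lemma 2

(a) Let $\zeta$ be the last $k\ge0$ with $Z_k\le kI^*/4$. Hoeffding's inequality gives $P_f^\varepsilon(\zeta\ge k)\le Ke^{-ck}$. The walk attains its minimum by time $\zeta$, and
$$Z_T-h=(S_T-h)+\min_{k\le T}Z_k.\tag{5}$$
Hence
$$h/K\le T\le\zeta+1+4h/I^*,\qquad |Z_T-h|\le K(1+\zeta).\tag{6}$$
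Wald's identity completes (a).

(b) Put
$$\Lambda_k=\prod_{i\le k}\Big(1+\frac{z(X_i)}{\sqrt h\,p(X_i)}\Big),\qquad \chi=\sum_a\frac{|z(a)|^2}{h\,p(a)}\le\frac{KR^2}h.$$
For real $z$ and large $h$, a change of measure gives $C(p+z/\sqrt h)=E_p^\varepsilon[(Z_T-h)\Lambda_T]$. The contribution of each event $\{T=k\}$ is a polynomial in $z$.

For complex $z$ with zero sum, $|\Lambda_k|^2(1+\chi)^{-k}$ is a nonnegative martingale of mean one. Optional stopping and the Cauchy–Schwarz inequality give
$$\big(E_p^\varepsilon[|Z_T-h||\Lambda_T|;T\ge k]\big)^2\le E_p^\varepsilon\big[(Z_T-h)^2e^{KR^2T/h};T\ge k\big].$$
By (6), for $h\ge h_R$ the right side is bounded in terms of $R$ and tends to zero as $k\to\infty$. The series of polynomials therefore converges uniformly, and its sum is bounded in terms of $R$.

(c) Segment sums of the $Y_k$ have no atoms. So almost surely $T$ is unchanged by sufficiently small changes of $(g,h)$. Also, $T$ is at most the waiting time for $\lceil h/c\rceil$ consecutive copies of $a_+$. Under $f_0$ or any $f\in\mathcal N$, that time has mean at most $e^{K(h+1)}$. Dominated convergence gives continuity. The remaining claims follow from $h/K\le E_\infty T\le e^{K(h+1)}$. ∎

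### C. Proof of Lemma 3

By Lemma 2(b) and Vitali's theorem, it suffices to find the limit at each real $z$, along a subsequence that does not depend on $z$. Let the letters have law $f_n=g_n+z/\sqrt{h_n}$, which tends to $f^*$. Let $Z^*$ and $S^*$ be the walk and the CUSUM statistic with steps $\ell^*(X_k)$. Let $\rho$ be the limiting mean overshoot of $Z^*$ under $f^*$. We treat the two terms of (5) separately.

*The minimum.* For fixed $r$ and large $n$, the minima of $Z_k$ over $k\le T$ and over $k\le r$ differ by at most $K\zeta1\{\zeta>r\}$. The first $r$ steps converge in law. Hence the expected minimum tends to $E_{f^*}\inf_kZ_k^*$, which does not depend on $z$.

*The overshoot, nonarithmetic case.* Fix large $b,r$ and small $\eta$. When $S$ first reaches $h_n-b$, its distance $y$ from $h_n$ lies in $[b-K,b]$. With probability $1-o(1)$, the next $r$ letters can be coupled to agree with independent $f^*$ letters. During these steps there is no reflection, and the displacements of $S$ differ by $o(1)$ from those of a fresh copy of $Z^*$.

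Thus $S_T-h_n=R(y)+o(1)$, unless that copy visits $[y-\eta,y+\eta]$ or fails to pass $b+\eta$ in $r$ steps. Overshoots are bounded. Let $n\to\infty$, $r\to\infty$, $b\to\infty$ and $\eta\to0$, in this order. The renewal theorem gives $E(S_T-h_n)\to\rho$, so $\varphi=0$.

*The overshoot, arithmetic case.* Define
$$G_k=Z_k-Z_k^*,\qquad s_n^2=\delta_n^2\langle u_n,u_n/f^*\rangle+\varepsilon_n^2/3,\qquad \sigma_n=s_n\sqrt{h_n/I^*}.$$
Then $0<\sigma_n\to0$. Expanding $\log(g_n/f^*)$ shows that the steps of $G$ are $O(s_n)$, with variance $s_n^2(1+o(1))$ and mean
$$\delta_n\langle z,u_n/f^*\rangle/\sqrt{h_n}+O(s_n^2).$$
Write $h_n=\lambda j_n+r_n$ with $j_n$ an integer and $|r_n|\le\lambda/2$. Choose a subsequence on which
$$u_n\to u,\qquad r_n/\sigma_n\to\alpha,\qquad \delta_n/(s_n\sqrt{I^*})\to\beta.$$

Let $k_n^\pm=\lfloor h_n/I^*\pm h_n^{3/4}\rfloor$. By the central limit theorem,
$$G_{k_n^-}/\sigma_n\Rightarrow N\big(\beta\langle z,u/f^*\rangle,1\big).\tag{7}$$
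Up to time $k_n^+$, both $S_k$ and $S_k^*$ equal $kI^*+O_P(\sqrt{h_n})$ uniformly in $k$. With probability tending to one, both stay below $h_n-2\lambda$ until $k_n^-$ and exceed $h_n+2\lambda$ at $k_n^+$.

The two walks attain their minima at times $O_P(1)$, so these minima differ by $O_P(s_n)=o_P(\sigma_n)$. By Kolmogorov's inequality, $G$ varies by $o_P(\sigma_n)$ on $[k_n^-,k_n^+]$. Uniformly on this interval, therefore,
$$S_k-h_n=(S_k^*-\lambda j_n)+(G_{k_n^-}-r_n)+o_P(\sigma_n).$$
The first term lies in $\lambda\mathbb Z$. By (7), with probability tending to one the rest has modulus below $\lambda$ and has the sign of $G_{k_n^-}-r_n$. On this event, $T$ is the first time that $S^*$ reaches $\lambda(j_n+B_n)$, where $B_n=1\{G_{k_n^-}<r_n\}$.

That level is known at time $k_n^-$, and its distance from $S^*_{k_n^-}$ tends to infinity in probability. The preceding coupling shows that the mean overshoot of $S^*$ over it tends to $\rho$. No exceptional interval is needed here, because $S^*$ has exact lattice steps. Hence
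$$E(S_T-h_n)=\rho-r_n+\lambda P(B_n=1)+o(1).$$
Apply (7) and subtract the same expression at $z=0$ to obtain (3). ∎

### D. Proof of Lemma 4

Take any sequence of choices with $\gamma\to\infty$. Let $T(f^*,\varepsilon,h^0)$ have ARL $\gamma$, and denote its functions by $F^0,C^0,\mu^0$. By Moustakides' theorem and the choice of $g$,
$$F^0(f^*)=W^\varepsilon(f^*)\le W^\varepsilon(g)\le F^0(g).$$
By (2), $\mu^0(g)-\mu^0(f^*)\ge\kappa\|g-f^*\|^2$. Therefore
$$\kappa\|g-f^*\|^2F^0(g)\le\mu^0(g)F^0(g)-\mu^0(f^*)F^0(f^*)=C^0(g)-C^0(f^*).\tag{8}$$
The right side is bounded and $F^0(g)\ge h^0/K$. So $\sqrt{h^0}(g-f^*)$ is bounded, and $g\to f^*$.

Since $h^0\le K\gamma$, we have $\varepsilon\sqrt{h^0}\to0$. Lemma 3 with $\delta_n=0$ now shows that the right side of (8) tends to zero. Finally, $h/K\le F(g)=W^\varepsilon(g)\le F^0(g)$. ∎

### E. Proof of Lemma 5

Fix a large $\gamma$, so that $g\in\mathcal N'$. For small $t>0$, put $g_t=g+t(f-g)$, and let $F_t$ belong to a test $T(g_t,\varepsilon,h_t)$ with ARL $\gamma$. Then
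$$F_t(g_t)=W^\varepsilon(g_t)\le W^\varepsilon(g)\le F_t(g).$$
So $\langle f-g,\nabla F_t\rangle\le0$ at some point between $g$ and $g_t$.

Let $t\to0$ along a sequence with $h_t\to h'$. By Lemma 2(c), $T(g,\varepsilon,h')$ has ARL $\gamma$. This test and $T$ are ordered pathwise and have the same ARL. They are therefore almost surely equal, also under every post-change law. Thus $F_t\to F$ pointwise near $g$. By Lemma 2(a), Lemma 2(b) and Vitali's theorem, the gradients converge uniformly near $g$, and the inequality passes to the limit. ∎

### F. Proof of Theorem 6

Let $K_0$ be a uniform upper bound for $\mu$, and put $c_0=\kappa/(2K_0)$. Suppose the claim fails along a sequence with $\gamma_n\to\infty$. By Lemmas 2(c) and 4, we may pass to a subsequence as in Lemma 3. We mostly omit $n$, and we write
$$\bar W=F(g)=W^\varepsilon(g),\qquad w=\ell_g-\frac{\sqrt h}{\bar W}\nabla\varphi_n(0).$$
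Since $\bar W\ge h/K$ and $\nabla\varphi_n(0)$ is bounded, $w\to\ell^*$.

Differentiating $\mu F=h+C$ gives $\mu(g)\langle x,\nabla F(g)\rangle=-\bar W\langle x,w\rangle$ for $x\in\mathcal H$. By Lemma 5, $g$ minimizes $\langle\cdot,w\rangle$ on $\mathcal Q$. For large $n$, it follows that $g=g_w\in\mathcal P_1$ and
$$\langle f-g,w\rangle\ge\kappa\|f-g\|^2,\qquad f\in\mathcal Q.\tag{9}$$

We claim that $\varphi=0$. Only the arithmetic case with $\beta>0$ and finite $\alpha$ has to be excluded. Observe that
$$\langle f^*-g,\ell_g\rangle=I^*-I(f^*\|g)-I(g\|f_0)\le0,$$
whereas $\langle f^*-g,w\rangle\ge0$ by (9). Since $f^*-g=-\delta_nu_n$ with $\delta_n>0$, we get $\langle u_n,\nabla\varphi_n(0)\rangle\ge0$. But by (3), this quantity tends to $-\lambda\beta\Phi'(\alpha)\langle u,u/f^*\rangle<0$. The claim follows.

For $f\in\mathcal Q$ put $z=\sqrt h(f-g)$. Lemma 2(a) gives the exact identity
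$$\mu(f)\big(F(f)-\bar W\big)=\big[\varphi_n(z)-\langle z,\nabla\varphi_n(0)\rangle\big]-\bar W\langle f-g,w\rangle.\tag{10}$$
Fix $R$. For $\|z\|\le R$, the bracket is $o(1)\|z\|^2$, because the second derivatives of $\varphi_n$ tend to zero. For $\|z\|>R$, it is at most $(K/R^2+o(1))\|z\|^2$, because $C$ is bounded and $\nabla\varphi_n(0)\to0$.

Also $\|z\|^2\le K\bar W\|f-g\|^2$. Choosing $R$ large and then $n$ large, the bracket is at most $\frac\kappa2\bar W\|f-g\|^2$ for all $f\in\mathcal Q$ simultaneously. Now (9) and (10) give
$$F(f)-\bar W\le-c_0\bar W\|f-g\|^2,$$
a contradiction. ∎

### G. Proof of Theorem 7

Fix $\gamma\ge\gamma_0$. Take $\varepsilon_j\to0$ and the tests $T_j=T(g_j,\varepsilon_j,h_j)$ of Theorem 6. Along a subsequence, $g_j\to g\in\mathcal P_1$ and $h_j\to h>0$. In $\mathbb R^{m+2}$,
$$\theta_j=\big(\ell_{g_j}-\psi(\varepsilon_j),\ \varepsilon_j,\ h_j\big)\longrightarrow\theta^{(1)}=(\ell_g,0,h).$$

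Given $\theta^{(1)},\dots,\theta^{(i)}$, project $\theta_j$ onto the orthogonal complement of their span. If infinitely many projections vanish, keep those $j$ and stop. Otherwise, pass to a subsequence on which the normalized projections converge, and call the limit $\theta^{(i+1)}$. This produces $d\le m+2$ orthogonal vectors.

For every fixed $x$, the sign of $\langle\theta_j,x\rangle$ is eventually the lexicographic sign of $(\langle\theta^{(i)},x\rangle)_{i\le d}$. Indeed, if $x$ is orthogonal to the first $i$ vectors, we may replace $\theta_j$ by its projection, whose direction tends to $\theta^{(i+1)}$ or which vanishes when $i=d$.

Let the first $m$ entries of $\theta^{(i)}$ be the $i$th coordinates of the scores $y_a$. Let its last two entries be the $i$th coordinates of $b$ and $H$. This defines a CUSUM test $T_\gamma$ tuned to $g$.

A segment of data triggers $T_j$ exactly when $\langle\theta_j,x\rangle\ge0$, where $x$ lists its letter counts, its sum of the $U_k$, and $-1$. A finite path has finitely many segments. So for each $k$ and on every path,
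$$1\{T_j\le k\}\to1\{T_\gamma\le k\}.$$
All $T_j$ are bounded by the waiting time for one sufficiently long run of $a_+$. Dominated convergence gives $E_\infty T_\gamma=\gamma$.

By Fatou's lemma, Lemma 1 and Theorem 6,
$$J_f(T_\gamma)=E_fT_\gamma\le\liminf_jJ_f(T_j)=\liminf_jJ_f^{\varepsilon_j}(T_j)\le\big(1-c_0\|f-g\|^2\big)W(g).$$
This is (4). It gives $W(f)\le J_f(T_\gamma)<W(g)$ for $f\ne g$, so $g$ is the unique maximizer. It also gives
$$W(g)\le V\le\sup_{f\in\mathcal P_1}J_f(T_\gamma)\le W(g).$$
The rate of convergence follows from Lemma 4, which is uniform in $\varepsilon$, and from $h_j\ge c\log\gamma$. ∎

### H. Proof of Theorem 8

Here $f^*=(1/8,1/4,5/8)$ and $\ell^*(a)=\lambda a$, with $\lambda=\log5$. Use the coordinates
$$x=f(0)-\tfrac14,\qquad y=f(1)-f(-1)-\tfrac12,$$
so that $\mathcal P_1=\{y\ge|x|^p\}$.

For finite $p$ and $w$ near $\ell^*$, the minimizer of $\langle\cdot,w\rangle$ has the form $(x_w,|x_w|^p)$. The function $|x|^p$ exceeds its tangent at $x_w$ by at least $c|x-x_w|^p$. Hence
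$$\langle f-g_w,w\rangle\ge c(y-|x|^p)+c|x-x_w|^p\ge c\|f-g_w\|^p,$$
which proves the first claim.

Let $\tau_j$ be the first time that the walk with steps $X_k$, reflected at zero, reaches $j$. Put $A_j=E_\infty\tau_j$ and take
$$\gamma=(1+j^{-2})A_j.$$
Uniformly on $\mathcal P_1$, we have $P_f(\tau_{j+1}>3j)\le Ke^{-cj}$. The depth of the minimum of the unreflected walk is geometric, with mean $f(-1)/(\frac12+y)$. There is no overshoot, so Wald's identity gives
$$E_f\tau_j=\frac j{\frac12+y}-\frac{f(-1)}{(\frac12+y)^2}+O(e^{-cj})=2j-\frac12+2x-\frac{2jy}{\frac12+y}+O(y+e^{-cj}).\tag{11}$$

*Step 1: for large $j$, a CUSUM test with $P_{f^*}(T>\tau_j)=o(j^{-2})$ has ARL below $\gamma$.* This includes dithered tests.

Let $B$ be the event that an excursion from zero reaches $j$. On $B$, the likelihood ratio of $f^*$ to $f_0$ equals $5^j$. So a successful excursion has the same law under both p.m.f.s. Also $P_{f^*}(B)\ge\frac58\cdot\frac45=\frac12$.

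Earlier data can only hasten $T$, so $r:=P_\infty(T>\tau_j)\le2P_{f^*}(T>\tau_j)$. Restarting both tests at $\tau_j$ and applying Wald's identity gives $E_\infty T\le A_j/(1-r)$, which proves the step. Excursions have bounded mean length under $f_0$, so we also obtain $A_j\le K5^j$.

*Step 2: $\max W\ge2j-\frac12+j^{-3/2}$.*

Let $g'$ have coordinates $x=j^{-3/2}$ and $y=x^p$. Take $\varepsilon=j^{-5}$ and $T'=T(g',\varepsilon,\lambda(j-\frac12))$. Its steps differ from $\lambda X_k$ by $O(j^{-3/2})$, so $T'=\tau_j$ on $\{\tau_j\le3j\}$. By Step 1, its ARL is below $\gamma$. Moustakides' theorem gives
$$W^\varepsilon(g')\ge E_{g'}^\varepsilon T'\ge E_{g'}\tau_j-O(e^{-cj}).$$
By Lemma 1, $W(g')\ge E_{g'}\tau_j-O(j^{-3})$. Now use (11).

*Step 3: a maximizer $g$ of $W$ has coordinates $0<x\to0$ and $y=O(x/j)$, and $W(g)=2j-\frac12+o(1)$.*

Consider the rule that stops at level $j+1$, and stops at each visit to $j$ independently with probability $1-2j^{-2}$. Under $f_0$, the walk goes from $j$ to zero before reaching $j+1$ with probability at least $4/5$. The rule therefore has ARL at least $(1+\frac85j^{-2})A_j\ge\gamma$. Its worst starting state is zero, and under $g$ the mean passage time from $j$ to $j+1$ is at most $2$. Thus
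$$W(g)\le E_g\tau_j+4j^{-2}.\tag{12}$$
Comparing (11), (12) and Step 2 gives $x>0$ and $y=O(x/j)$.

Page's test for $g$ with threshold $\log\gamma$ gives $W(g)\le(\log\gamma+\log8)/I(g\|f_0)$. Since $\log\gamma\le\lambda j+K$, Step 2 implies $I(g\|f_0)\le\lambda/2+o(1)=I^*+o(1)$. So $g\to f^*$, and the estimate for $W(g)$ follows from (11) and (12).

*Step 4: some nearby p.m.f. forces the test to climb one more level.*

Let $T$ be tuned to $g$, with ARL at least $\gamma$ and first threshold coordinate $h$. Write $\ell_g(a)=\lambda'a+e(a)$, where $\lambda'=2\langle f^*,\ell_g\rangle=\lambda+O(x^2)$. With $v=(-\frac12,1,-\frac12)$, Step 3 gives
$$\langle f^*,e\rangle=0,\qquad e=xv/f^*+o(x).$$
Since $p>2$, we can choose $0<\eta<1/4$ so that $s=j^{-1/2+2\eta}$ satisfies $js^p\to0$. Let $f\in\mathcal P_1$ have coordinates $(-s,s^p)$. Then
$$D:=-\langle f,e\rangle=xs\big(\langle v,v/f^*\rangle+o(1)\big).$$
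Put $\Delta=xj^{1/2+\eta}$. For large $j$ we have $0<D<\lambda'$, and $Dj/\Delta\to\infty$.

Let $\mathcal E$ be the event that $\tau_{j+1}\le3j$ and that every segment sum of $e(X_k)$ within the first $3j$ samples is within $\Delta$ of its mean. Under each of $f^*$ and $f$, with the corresponding means, Hoeffding's inequality gives $P(\mathcal E^c)\le Kj^2e^{-cj^{2\eta}}$.

Under $f^*$, on $\mathcal E$, Page's statistic at time $\tau_j$ is at least $\lambda'j-\Delta$. Step 1 therefore forces $h\ge\lambda'j-\Delta$.

Under $f$, consider a segment ending before $\tau_{j+1}$. Its sum of letters is at most $j$, and is also at most its length. On $\mathcal E$, its $\ell_g$ score is consequently at most
$$(\lambda'-D)j+\Delta<\lambda'j-\Delta\le h.$$
Thus $T\ge\tau_{j+1}$ on $\mathcal E$. Since $E_f\tau_{j+1}^2=O(j^2)$, equation (11) and Step 3 yield
$$J_f(T)\ge E_f\tau_{j+1}-o(1)=2j+\tfrac32-o(1)=W(g)+2-o(1).\qquad∎$$
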